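\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{{\mathbb C}}
\newcommand{\bm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\qed}{\qquad$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE Analytical formulas for the extremal ranks of $A+B_1X_1C_1+B_2X_2C_2$ when the ranks of $X_1$ and $X_2$ are fixed}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract.} Tian determined the maximal and minimal ranks of $A+BXC$ when the rank of $X$ is fixed. We give closed formulas for all ranks attained by $A+B_1X_1C_1+B_2X_2C_2$ when the rank of each variable is fixed or confined to an interval. The minimal rank involves rounded halves and thirds of combinations of ranks, and an example shows that the thirds are needed. The number of variables is best possible: with three variables of fixed ranks the minimization is NP-hard. We also find the maximal rank for any number of variables and a closed formula for the minimal rank with three free variables, and we show that four free variables are NP-hard.}

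\section{Introduction}

In a low-rank correction problem, a given matrix is altered by terms of prescribed structure and rank, and one asks how far its rank can be raised or lowered. Let $A\in\C^{m\times n}$, $B_i\in\C^{m\times p_i}$ and $C_i\in\C^{q_i\times n}$ be given, and write $r(\cdot)$ for the rank. We study the matrix-valued function
\begin{equation}\label{phi}
\phi=\phi(X_1,\ldots,X_k)=A+B_1X_1C_1+\cdots+B_kX_kC_k
\end{equation}
on the feasible set
\begin{equation}\label{S}
{\cal S}=\{(X_1,\ldots,X_k)\mid X_i\in\C^{p_i\times q_i},\ s_i\leqslant r(X_i)\leqslant t_i\},
\end{equation}
where $s_i,t_i$ are integers with $0\leqslant s_i\leqslant\min\{t_i,p_i,q_i\}$. The rank of $X_i$ is {\em fixed} if $s_i=t_i$, and $X_i$ is {\em free} if $s_i=0$ and $t_i\geqslant\min\{p_i,q_i\}$.

\begin{problem}\label{P}
{\rm Determine the set of values of $r(\phi)$ on ${\cal S}$, in particular its largest and smallest elements, from the given matrices and the integers $s_i,t_i$.}
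\end{problem}

For one variable, put $G=[\,A,\,B\,]$, $H=\bm{A\\C}$ and $M=\bm{A&B\\C&0}$. The main theorem of Tian \cite[Theorem 3.1]{T13} states that
\begin{align}
\max_{r(X)=t}r(A+BXC)&=\min\{r(G),\ r(H),\ r(A)+t\},\label{Tmax}\\
\min_{r(X)=t}r(A+BXC)&=\max\{r(G)+r(H)-r(M),\ r(G)+r(H)-r(A)+t-p-q,\ r(A)-t\}.\label{Tmin}
\end{align}
The extremal ranks for two {\em free} variables are also due to Tian \cite{T02a,T02b}. For the equation $\phi=0$, the extremal ranks of the unknowns, taken one at a time, were found in \cite{T06} for $k=2$ and by He and Wang \cite{HW} for $k=3$. Grossmann and Woerdeman \cite{GW} studied minimal rank completions of block cycles with nonsingular blocks, and showed that the minimal rank per unit of block size can be fractional. Rank minimization is NP-hard when the number of variables is unbounded \cite{BFS}. We know of no earlier formula for the minimal rank with two rank-constrained variables, or with three free variables and arbitrary coefficients.

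Our main result, Theorem \ref{main}, solves Problem \ref{P} for $k=2$. It contains (\ref{Tmax}), (\ref{Tmin}) and the formulas for two free variables. Together with Section 4, it gives the following classification of the minimization problem.
\begin{center}
\begin{tabular}{l|llll}
&$k=1$&$k=2$&$k=3$&$k\geqslant4$\\\hline
fixed ranks&formula \cite{T13}&formula (Theorem \ref{main})&NP-hard (Theorem \ref{hard})&NP-hard\\
free&formula \cite{TC}&formula \cite{T02a,T02b}&formula (Theorem \ref{three})&NP-hard (Theorem \ref{hard})
\end{tabular}
\end{center}
The proof in \cite{T13} uses a simultaneous decomposition of the given matrices. We instead decompose the unknown null space of $\phi$. This leads to an integer program of fixed size, which we solve explicitly.

Throughout, ${\cal N}(M)$ is the null space of $M$, $x^+=\max\{x,0\}$, and {\em generic} means lying in a suitable nonempty Zariski-open set. We use the identity
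\begin{equation}\label{img}
\dim Q\,{\cal N}(M)=r\bm{M\\Q}-r(M)
\end{equation}
and three known results.

\begin{lemma}[Rado's theorem, defect form \cite{Rado,Sch}]\label{rado}
Let $W_1,\ldots,W_d$ be subspaces of a finite-dimensional complex space. Generic vectors $w_e\in W_e$ span a space of dimension
$\min_{J\subseteq\{1,\ldots,d\}}\{\dim\sum_{e\in J}W_e+d-|J|\}$.
\end{lemma}

\begin{lemma}[\cite{Gab}, types $A$ and $D_4$]\label{dec}
Let $\Gamma$ be a finite-dimensional space.
\begin{enumerate}
\item[\rm(a)] Given two chains of subspaces, $\Gamma$ has a basis such that each member of either chain is spanned by basis vectors.
\item[\rm(b)] Given three subspaces, $\Gamma$ is a direct sum of lines and planes such that each subspace is the sum of its intersections with the summands, and the three subspaces meet each plane in three distinct lines.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{Sch}, Chapter 8]\label{pot}
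In a finite digraph with integer arc weights $\ell_{\lambda\mu}$, there are integers $\pi_\lambda$ with $\pi_\mu-\pi_\lambda\leqslant\ell_{\lambda\mu}$ on all arcs $\lambda\to\mu$ if and only if no simple directed cycle has negative weight.
\end{lemma}

The next lemma removes the variables $X_i$ from the problem. Put
$$L={\cal N}[\,A,B_1,\ldots,B_k\,],\qquad P_i\xi=\xi_i,\qquad Q_i\xi=C_i\xi_0\qquad\mbox{for }\xi=(\xi_0,\xi_1,\ldots,\xi_k)\in L.$$
Call a subspace $\Gamma\subseteq L$ {\em admissible} if, for every $i$,
\begin{equation}\label{adm}
\Gamma\cap\ker Q_i\subseteq\ker P_i,\qquad \dim P_i\Gamma\leqslant t_i,\qquad \dim Q_i\Gamma-\dim P_i\Gamma\leqslant q_i-s_i.
\end{equation}
For a free variable the last two conditions hold automatically.

\begin{lemma}\label{ker}
$\min_{\cal S}r(\phi)=n-\max\{\dim\Gamma\mid\Gamma\mbox{ is admissible}\}$.
\end{lemma}

\pf The map $\xi\mapsto\xi_0$ is an isomorphism from $\{\xi\in L\mid P_i\xi=X_iQ_i\xi\mbox{ for all }i\}$ onto ${\cal N}(\phi)$. It therefore suffices to show that $\Gamma$ is admissible exactly when some feasible tuple satisfies $P_i=X_iQ_i$ on $\Gamma$ for all $i$. This equation for $X_i$ is solvable if and only if the first condition in (\ref{adm}) holds. It then prescribes $X_i$ on $Q_i\Gamma$, with image $P_i\Gamma$, and leaves $X_i$ arbitrary on a complement. So the ranks of its solutions are all the integers from $\dim P_i\Gamma$ to $\min\{p_i,\ \dim P_i\Gamma+q_i-\dim Q_i\Gamma\}$. One of them lies in $[s_i,t_i]$ if and only if the other two conditions hold. \qed

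\section{Rank maximization and an auxiliary integer program}

Both theorems of this section are used in Section 3. The first is the easy part of Problem \ref{P}. Its formula is a rank-constrained version of the maximal rank formulas of Lov\'asz \cite{Lov} and Tian \cite{T02b}. Let $B_I$ be the block row of the $B_i$ with $i\in I$, and $C_J$ the block column of the $C_i$ with $i\in J$.

\begin{theorem}\label{max}
For every $k$,
\begin{equation}\label{maxk}
\max_{\cal S}r(\phi)=\min_{I,J,K}\left\{r\bm{A&B_I\\C_J&0}+\sum_{i\in K}t_i\right\},
\end{equation}
where $I,J,K$ are disjoint, possibly empty, and have union $\{1,\ldots,k\}$. Every integer between $\min_{\cal S}r(\phi)$ and $\max_{\cal S}r(\phi)$ is attained on ${\cal S}$.
\end{theorem}

\pf The tuples with $r(X_i)\leqslant t_i$ form an irreducible variety, whose generic points lie in ${\cal S}$ and maximize $r(\phi)$. So the $s_i$ may be ignored in (\ref{maxk}).

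For $k=1$, the right-hand side of (\ref{Tmax}) is clearly an upper bound. If $r(A)<\min\{r(G),r(H)\}$, choose a column $b$ of $B$ outside the column space of $A$, and a row $c$ of $C$ outside its row space. Replacing $A$ by $A+bc$ raises $r(A)$ by one and leaves $r(G)$ and $r(H)$ unchanged. At most $t$ such steps reach the bound.

For $k>1$, put $A'=A+\sum_{i<k}B_iX_iC_i$. Maximizing over $X_k$ gives
$$\min\left\{r[\,A',B_k\,],\ r\bm{A'\\C_k},\ r(A')+t_k\right\}.$$
These three matrices are functions of the form (\ref{phi}) in $k-1$ variables, and a generic tuple maximizes their ranks simultaneously. Induction gives (\ref{maxk}), the three terms corresponding to $k\in I$, $k\in J$ and $k\in K$.

An elementary row or column operation changes a matrix by a matrix of rank at most one and preserves its rank. Such operations reduce $X_i$ to ${\rm diag}(I_d,0)$, and $d$ can then be changed by one at a time. Hence any two points of ${\cal S}$ are joined by a chain in ${\cal S}$ along which $r(\phi)$ changes by at most one per step. \qed

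For the rest of this section and in Section 3, $(i,j)$ runs over $(1,2)$ and $(2,1)$. Arrange eight nonnegative integer unknowns in the two arrays
$$Z_i=\bm{x_i&z&v_j\\y_i&v_i&w}.$$
For $1\leqslant\beta\leqslant3$ and $0\leqslant\gamma\leqslant\beta$, let $\Sigma_i(\beta,\gamma)$ be the sum of the first $\beta$ entries of the top row and the first $\gamma$ entries of the bottom row of $Z_i$. Let $f_i(\beta,\gamma)$ be nonnegative integers, nondecreasing in $\beta$ and $\gamma$, and consider the system
\begin{equation}\label{IP}
\Sigma_i(\beta,\gamma)\leqslant f_i(\beta,\gamma)\ \mbox{ for all }(\beta,\gamma),\qquad y_i+v_i+w\leqslant t_i\qquad(i=1,2).
\end{equation}
Put $g_i(\beta,\gamma)=f_i(\beta,\gamma)-f_i(1,0)$, $t=t_1+t_2$, and
\begin{equation}\label{abc}
\begin{aligned}
a_i&=\min\{g_i(3,3),\ g_i(3,0)+t_i\},& b_i&=\min\{g_i(1,1),\ t_i\},& c_i&=g_i(3,1)+t_i,\\
d_i&=g_i(3,2)+t,& e_i&=g_i(2,1),& e_0&=\min\{g_1(2,0),\ g_2(2,0)\}.
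\end{aligned}
\end{equation}
Taking each minimum over both choices of $(i,j)$, define
\begin{equation}\label{N}
\begin{aligned}
N_1&=\min\{a_i+b_j,\ \ e_0+t,\ \ g_i(2,2)+t_j\},\\
N_2&=\min\{c_1+c_2,\ \ d_i+e_j,\ \ a_j+b_j+c_i,\ \ b_j+d_i+e_0,\ \ a_i+e_j+t\},\\
N_3&=\min\{c_i+d_j+e_j,\ \ b_j+c_i+d_j+e_0,\ \ a_j+b_j+d_i+e_i,\ \ a_j+c_i+e_j+t\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{ip}
The largest sum of the eight unknowns subject to {\rm(\ref{IP})} is
$$f_1(1,0)+f_2(1,0)+\min\{N_1,\ \lfloor N_2/2\rfloor,\ \lfloor N_3/3\rfloor\}.$$
\end{theorem}

\pf (I) {\em Some optimal solution has $x_i=f_i(1,0)$ for both $i$.} Take an optimal solution with $x_1+x_2$ largest, and suppose, say, that $x_1<f_1(1,0)$. Add one to $x_1$ and make one of the following changes.
\begin{enumerate}
\item[(i)] If $y_1,z>0$, subtract one from both and add one to $v_1$.
\item[(ii)] If $z=0$ and $y_1,v_2>0$, subtract one from $y_1$ and $v_2$ and add one to $w$.
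\item[(iii)] If $z=y_1=0$ and $v_1,v_2>0$, subtract one from $v_1$ and $v_2$ and add one to $w$.
\item[(iv)] Otherwise, subtract one from the first positive number among $z,y_1,v_1,v_2,w$, if there is one.
\end{enumerate}
In (i)--(iii), a sum $\Sigma_1$ containing the increased unknown $v_1$ or $w$ contains both decreased unknowns. Thus, in all four cases, a sum $\Sigma_1$ containing a decreased unknown does not grow. Every other sum $\Sigma_1$ consists of $x_1$ and zeros, so it is at most $f_1(1,0)$. In $Z_2$, units are only deleted or moved to the right within a row, so no $\Sigma_2$ grows. Neither bottom row sum grows, and the total does not decrease. This contradicts the choice of the solution.

With $x_i=f_i(1,0)$, the system becomes
\begin{equation}\label{red}
\begin{aligned}
&y_i\leqslant g_i(1,1),&&z\leqslant g_i(2,0),&&y_i+z\leqslant g_i(2,1),\\
&z+v_j\leqslant g_i(3,0),&&y_i+z+v_j\leqslant g_i(3,1),&&y_i+z+v_i\leqslant g_i(2,2),\\
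&y_i+z+v_1+v_2\leqslant g_i(3,2),&&y_i+z+v_1+v_2+w\leqslant g_i(3,3),&&y_i+v_i+w\leqslant t_i.
\end{aligned}
\end{equation}

(II) {\em For an integer $N\geqslant0$, system {\rm(\ref{red})} has a solution with $y_1+y_2+z+v_1+v_2+w\geqslant N$ if and only if $N\leqslant g_i(2,2)+t_j$ for both $i$ and there are integers $y_1,y_2,z$, of any sign, with}
\begin{equation}\label{diff}
N-t\leqslant z\leqslant e_0,\quad N-a_i\leqslant y_j\leqslant b_j,\quad 2N-d_i\leqslant y_j+z\leqslant e_j,\quad y_i-y_j\leqslant c_i-N.
\end{equation}

Given a solution of (\ref{red}), lower it until its total is exactly $N$. The last inequality in (\ref{red}) then reads
\begin{equation}\label{star}
y_j+z+v_j\geqslant N-t_i.
\end{equation}
This gives $N\leqslant g_j(2,2)+t_i$. The bounds $z\leqslant e_0$, $y_j\leqslant b_j$ and $y_j+z\leqslant e_j$ are immediate. Next, $N-y_j\leqslant g_i(3,3)$, and (\ref{star}) gives $N-y_j\leqslant t_i+g_i(3,0)$, so $y_j\geqslant N-a_i$. Subtracting (\ref{star}) from $y_i+z+v_j\leqslant g_i(3,1)$ gives $y_i-y_j\leqslant c_i-N$. Adding the two inequalities (\ref{star}) gives
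$$(y_j+z)+(y_i+z+v_1+v_2)\geqslant2N-t.$$
The left-hand side is at most $N+z$, and also at most $y_j+z+g_i(3,2)$. This proves the two remaining bounds.

Conversely, let (\ref{diff}) hold. We may replace $z$ by $z^+$, because $e_0\geqslant0$ and $y_j\leqslant b_j\leqslant e_j$. We may then replace $y_1,y_2$ by $y_1^+,y_2^+$, because $b_j\geqslant0$, $z\leqslant e_0\leqslant e_j$, and
$$y_i^+-y_j^+\leqslant\max\{y_i-y_j,\ -y_j\}\leqslant\max\{c_i,a_i\}-N=c_i-N.$$
Now put
$$v_j=(N-t_i-y_j-z)^+,\qquad w=(N-y_1-y_2-z-v_1-v_2)^+.$$
The total is at least $N$, and the first line of (\ref{red}) holds. The second line holds because
\begin{align*}
z+v_j&=\max\{z,\ N-t_i-y_j\}\leqslant\max\{e_0,\ a_i-t_i\}\leqslant g_i(3,0),\\
y_i+z+v_j&=\max\{y_i+z,\ N-t_i+y_i-y_j\}\leqslant g_i(3,1),\\
y_i+z+v_i&=\max\{y_i+z,\ N-t_j\}\leqslant g_i(2,2).
\end{align*}
If $v_1v_2=0$, the bound by $g_i(3,2)$ follows from the last two lines. Otherwise
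$y_i+z+v_1+v_2=2N-t-y_j-z\leqslant g_i(3,2)$.
If $w=0$, the bound by $g_i(3,3)$ follows, and $y_i+v_i=\max\{y_i,\ N-t_j-z\}\leqslant t_i$. If $w>0$, the total is exactly $N$. The last two inequalities in (\ref{red}) then become $N-y_j\leqslant g_i(3,3)$ and (\ref{star}), and both hold.

(III) Put $\pi_0=0$, $\pi_1=y_1$, $\pi_2=y_2$ and $\pi_3=-z$. Then (\ref{diff}) is the system of Lemma \ref{pot} on the complete digraph on $\{0,1,2,3\}$, with weights
$$\ell_{0j}=b_j,\quad \ell_{j0}=a_i-N,\quad \ell_{30}=e_0,\quad \ell_{03}=t-N,\quad \ell_{3j}=e_j,\quad \ell_{j3}=d_i-2N,\quad \ell_{ji}=c_i-N.$$
Its twenty simple cycles have the following weights.
$$\begin{array}{ll|ll}
(0\,j)&a_i+b_j-N&(0\,3\,j)&a_i+e_j+t-2N\\
(0\,3)&e_0+t-N&(3\,j\,i)&c_i+d_j+e_j-3N\\
(1\,2)&c_1+c_2-2N&(0\,j\,i\,3)&b_j+c_i+d_j+e_0-3N\\
(3\,j)&d_i+e_j-2N&(0\,j\,3\,i)&a_j+b_j+d_i+e_i-3N\\
(0\,j\,i)&a_j+b_j+c_i-2N&(0\,3\,j\,i)&a_j+c_i+e_j+t-3N\\
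(0\,j\,3)&b_j+d_i+e_0-2N&&
\end{array}$$
So the conditions in (II) hold if and only if $N\leqslant N_1$, $2N\leqslant N_2$ and $3N\leqslant N_3$. \qed

\section{Rank optimization of $A+B_1X_1C_1+B_2X_2C_2$}

Let $k=2$, and define
\begin{align*}
G_{i1}&=\bm{A\\C_j},&G_{i2}&=A,&G_{i3}&=[\,A,B_j\,],\\
H_{i1}&=\bm{A&B_i\\C_j&0},&H_{i2}&=[\,A,B_i\,],&H_{i3}&=[\,A,B_1,B_2\,].
\end{align*}
Write $\widehat C_i$ for $[\,C_i,0\,]$, with as many zero columns as the context requires. For $1\leqslant\gamma\leqslant\beta\leqslant3$, put
\begin{equation}\label{f}
\begin{aligned}
f_i(\beta,0)&=\min\left\{r\bm{G_{i\beta}\\ \widehat C_i}-r(G_{i\beta}),\ \ q_i-s_i\right\},\\
f_i(\beta,\gamma)&=\min\left\{r\bm{G_{i\beta}&0\\0&H_{i\gamma}\\ \widehat C_i&\widehat C_i}-r(G_{i\beta})-r(H_{i\gamma}),\ \ p_i+q_i-s_i+r(G_{i\gamma})-r(H_{i\gamma})\right\}.
\end{aligned}
\end{equation}

To interpret these numbers, consider the two chains
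$$L_i^1=\ker P_i\cap\ker Q_i\ \subseteq\ L_i^2=\ker P_i\ \subseteq\ L_i^3=L,$$
and put $U_{i\beta}=L_i^2\cap L_j^\beta$, $V_{i\gamma}=L_j^\gamma$ and $V_{i0}=\{0\}$. After deleting components that vanish identically, $U_{i\beta}={\cal N}(G_{i\beta})$ and $V_{i\gamma}={\cal N}(H_{i\gamma})$. The kernel of $P_i$ on $V_{i\gamma}$ is $U_{i\gamma}$, so $\dim P_iV_{i\gamma}=p_i+r(G_{i\gamma})-r(H_{i\gamma})$ for $\gamma\geqslant1$. By (\ref{img}), all the numbers (\ref{f}) are therefore given by
\begin{equation}\label{fgeo}
f_i(\beta,\gamma)=\min\{\dim Q_i(U_{i\beta}+V_{i\gamma}),\ \ q_i-s_i+\dim P_iV_{i\gamma}\}.
\end{equation}
In particular they are nonnegative and nondecreasing. We can now state the main result.

\begin{theorem}\label{main}
Let $\phi=A+B_1X_1C_1+B_2X_2C_2$, let ${\cal S}$ be as in {\rm(\ref{S})}, and let $N_1,N_2,N_3$ be obtained from {\rm(\ref{f})} by {\rm(\ref{abc})} and {\rm(\ref{N})}. Put
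$$\rho=r\bm{A\\C_1\\C_2}-f_1(1,0)-f_2(1,0).$$
Then
\begin{align}
\max_{\cal S}r(\phi)&=\min_{(i,j)}\left\{r[\,A,B_1,B_2\,],\ r\bm{A\\C_1\\C_2},\ r\bm{A&B_i\\C_j&0},\ r[\,A,B_i\,]+t_j,\ r\bm{A\\C_i}+t_j,\ r(A)+t\right\},\label{Mmax}\\
\min_{\cal S}r(\phi)&=\rho-\min\left\{N_1,\ \left\lfloor\frac{N_2}{2}\right\rfloor,\ \left\lfloor\frac{N_3}{3}\right\rfloor\right\},\label{Mmin}
\end{align}
and every integer between these two values is attained. In particular:
\begin{enumerate}
\item[\rm(a)] For $m=n$, some feasible pair makes $\phi$ nonsingular if and only if all terms in {\rm(\ref{Mmax})} are at least $n$.
\item[\rm(b)] The equation $\phi=0$ has a solution with $s_i\leqslant r(X_i)\leqslant t_i$ if and only if $N_1\geqslant\rho$, $N_2\geqslant2\rho$ and $N_3\geqslant3\rho$.
\item[\rm(c)] The rank of $\phi$ is constant on ${\cal S}$ if and only if the right-hand sides of {\rm(\ref{Mmax})} and {\rm(\ref{Mmin})} are equal.
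\end{enumerate}
\end{theorem}

\pf Theorem \ref{max} gives (\ref{Mmax}) and the intermediate values. Put $L_0=L_1^1\cap L_2^1$, so that $\dim L_0=n-r\left[\begin{smallmatrix}A\\C_1\\C_2\end{smallmatrix}\right]$. We show that the largest dimension of an admissible subspace is $\dim L_0$ plus the optimum of (\ref{IP}). Then (\ref{Mmin}) follows from Lemma \ref{ker} and Theorem \ref{ip}, and (a)--(c) are immediate.

(I) Let $\Gamma$ be admissible. Choose a basis of $\Gamma$ as in Lemma \ref{dec}(a) for the chains $(\Gamma\cap L_1^\alpha)_\alpha$ and $(\Gamma\cap L_2^\alpha)_\alpha$. Give a basis vector the type $(\alpha_1,\alpha_2)$, where $\alpha_i$ is the least $\alpha$ such that the vector lies in $L_i^\alpha$. Denote the numbers of vectors of each type by
\begin{equation}\label{types}
\begin{array}{c|ccc}
&\alpha_2=1&\alpha_2=2&\alpha_2=3\\\hline
\alpha_1=1&z_0&x_2&y_2\\
\alpha_1=2&x_1&z&v_2\\
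\alpha_1=3&y_1&v_1&w
\end{array}
\end{equation}
Clearly $z_0\leqslant\dim L_0$. The top and bottom rows of $Z_i$ count the vectors with $\alpha_i=2$ and $\alpha_i=3$, respectively, and the columns of $Z_i$ are indexed by $\alpha_j$.

By (\ref{adm}), $\Gamma\cap\ker Q_i=\Gamma\cap L_i^1$. Hence the vectors with $\alpha_i\geqslant2$ have independent images under $Q_i$. Those counted by $\Sigma_i(\beta,\gamma)$ lie in $U_{i\beta}+V_{i\gamma}$, so
$$\Sigma_i(\beta,\gamma)\leqslant\dim Q_i(U_{i\beta}+V_{i\gamma}).$$
Similarly, the vectors with $\alpha_i=3$ have independent images under $P_i$. Thus the bottom row of $Z_i$ sums to $\dim P_i\Gamma\leqslant t_i$, and its first $\gamma$ entries sum to at most $\dim P_iV_{i\gamma}$. The top row sums to $\dim Q_i\Gamma-\dim P_i\Gamma\leqslant q_i-s_i$. Therefore $\Sigma_i(\beta,\gamma)\leqslant q_i-s_i+\dim P_iV_{i\gamma}$, and (\ref{IP}) holds.

(II) Conversely, take a solution of (\ref{IP}). Choose a basis of $L_0$. For each $(\alpha_1,\alpha_2)\neq(1,1)$, choose generic vectors in $L_1^{\alpha_1}\cap L_2^{\alpha_2}$, as many as (\ref{types}) prescribes, and label them $(\alpha_1,\alpha_2)$. Let $\Gamma$ be the span of all these vectors.

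Fix $i$. A vector counted in column $\beta$ of $Z_i$ ranges over $U_{i\beta}$ if it is in the top row, and over $V_{i\beta}\supseteq U_{i\beta}$ if it is in the bottom row. Given a nonempty family $J$ of these vectors, let $\beta$ be the largest column it meets, and $\gamma$ the largest column it meets in the bottom row, with $\gamma=0$ if there is none. The spaces belonging to $J$ sum to $U_{i\beta}+V_{i\gamma}$, and
$$|J|\leqslant\Sigma_i(\beta,\gamma)\leqslant\dim Q_i(U_{i\beta}+V_{i\gamma}).$$
By Lemma \ref{rado}, the vectors with $\alpha_i\geqslant2$ have independent images under $Q_i$. The remaining vectors lie in $L_i^1$. This proves the first condition in (\ref{adm}), and shows that $\dim Q_i\Gamma=\Sigma_i(3,3)$.

The space $P_i\Gamma$ is spanned by the images of the vectors with $\alpha_i=3$, so $\dim P_i\Gamma\leqslant t_i$. Applying Lemma \ref{rado} to these images gives
$$\dim P_i\Gamma=\min_{0\leqslant\gamma\leqslant3}\{\dim P_iV_{i\gamma}+\Sigma_i(3,3)-\Sigma_i(3,\gamma)\}\geqslant\dim Q_i\Gamma-(q_i-s_i),$$
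where the inequality follows from (\ref{IP}) and (\ref{fgeo}). The finitely many genericity conditions can be met together, so $\Gamma$ is admissible.

Finally, apply $Q_1$ and $Q_2$ to a linear relation among the chosen vectors. All coefficients vanish except possibly those of the basis of $L_0$, and then these vanish too. Hence $\Gamma$ has the required dimension. \qed

Part (II) also produces minimizers: solve $X_iQ_i=P_i$ on $\Gamma$ as in Lemma \ref{ker}. The earlier formulas arise as follows.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[\rm(a)] With $G,H,M$ as in Section {\rm1},
$$\min_{s\leqslant r(X)\leqslant t}r(A+BXC)=\max\{r(G)+r(H)-r(M),\ r(G)+r(H)-r(A)+s-p-q,\ r(A)-t\}.$$
For $s=t$ this is {\rm(\ref{Tmin})}.
\item[\rm(b)] {\rm(\cite{T02a,T02b})} For two free variables, $\min r(\phi)=r\left[\begin{smallmatrix}A\\C_1\\C_2\end{smallmatrix}\right]-\min_{(i,j)}\{f_i(3,3)+f_j(1,1)\}$.
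\end{enumerate}
\end{corollary}

\pf For (a), take $B_2=0$, $C_2=0$ and $s_2=t_2=0$. Then $f_2=0$, so only $x_1$ and $y_1$ can be nonzero in (\ref{IP}). The optimum is $\min\{f_1(1,1),\ f_1(1,0)+t\}$, where
$$f_1(1,0)=\min\{r(H)-r(A),\ q-s\},\qquad f_1(1,1)=\min\{r(M),\ p+q-s+r(A)\}-r(G).$$
Subtracting the optimum from $r(H)$ gives the three stated terms and a fourth, $r(H)-q+s-t$. The fourth is at most the first, since $r(M)\leqslant r(G)+q$. For (b), take $s_i=0$ and $t_i$ large. Every term in (\ref{N}) except $a_i+b_j=g_i(3,3)+g_j(1,1)$ then becomes large. \qed

\begin{example}\label{ex}
{\rm Let $I=I_h$ and
$$\phi=\bm{\bm{I&0&0&0\\0&I&0&0\\0&0&0&I}+X_1\bm{I&0&I&0\\0&I&0&0}\\[6mm] \bm{0&0&I&0\\0&0&0&I}+X_2\bm{0&I&I&0\\0&0&0&I}},\qquad r(X_1)=r(X_2)=h.$$
Identify $L$ with $\C^{4h}$ through $\xi_0$. Then $L_1^1=\{0\}$, and $L_1^2$ is the third coordinate block. Also $L_2^1$ is the first block, and $L_2^2$ is the sum of the first two. Formula (\ref{fgeo}) gives
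$$\begin{array}{c|ccccccccc}
&(1,0)&(1,1)&(2,0)&(2,1)&(2,2)&(3,0)&(3,1)&(3,2)&(3,3)\\\hline
f_1/h&0&1&0&1&2&1&1&2&2\\
f_2/h&0&0&0&0&1&1&1&1&2
\end{array}$$
Hence $\rho=4h$, $N_1=2h$, $N_2=4h$ and $N_3=5h$, and
$$\min r(\phi)=4h-\lfloor5h/3\rfloor=\lceil7h/3\rceil.$$
A formula built, like (\ref{Tmin}), from maxima and minima of integer linear combinations of the sizes, the $t_i$ and ranks of block matrices in $A,B_i,C_i$ would be proportional to $h$ here. So no formula of that kind exists for two variables of fixed ranks.}
\end{example}

\section{Completing block matrices with three or more unknown blocks}

Put $B=[\,B_1,\ldots,B_k\,]$, let $C$ be the block column of the $C_i$, and let $p=\sum p_i$ and $q=\sum q_i$. As in \cite[Section 4]{T13},
$$r(\phi)=r\bm{A&B&0\\C&0&I_q\\0&I_p&{\rm diag}(X_1,\ldots,X_k)}-p-q.$$
So Problem \ref{P} is the completion problem for $k$ unknown blocks lying in disjoint rows and columns.

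We first treat three free blocks. Let $(i,j,l)$ run over the permutations of $(1,2,3)$, and put
$$E_i=\ker P_i\cap\ker Q_i,\qquad W=\{(\eta_1,\eta_2,\eta_3)\in E_1\times E_2\times E_3\mid\eta_1+\eta_2+\eta_3=0\}.$$
On $W$ we have $Q_i\eta_j=-Q_i\eta_l$. Let $Y_i$ be the space of all these vectors. Then
\begin{equation}\label{chain}
Q_i(E_j\cap E_l)\subseteq Y_i\subseteq Q_iE_j\subseteq Q_i(E_j+E_l)\subseteq Q_iL.
\end{equation}
Denote the dimensions of these five spaces by
$$\alpha_i,\qquad\alpha_i+\beta_i,\qquad\alpha_i+\gamma_{ij},\qquad\alpha_i+\delta_i,\qquad\alpha_i+\omega_i,$$
and put $\beta=\min\{\beta_1,\beta_2,\beta_3\}$. Each of the spaces is a linear image of the null space of a block matrix in the given data. By (\ref{img}), each dimension is thus a difference of two ranks.

\begin{theorem}\label{three}
For three free variables,
$$\min r(\phi)=r\bm{A\\C}-\alpha_1-\alpha_2-\alpha_3-\min_{(i,j,l)}\left\{\gamma_{ij}+\omega_j,\ \left\lfloor\frac{\beta+\delta_i+\omega_j+\omega_l}{2}\right\rfloor\right\}.$$
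\end{theorem}

\pf (I) A subspace $\Gamma$ is admissible exactly when $\Gamma\cap\ker Q_i=\Gamma\cap E_i$ for all $i$. Decompose such a $\Gamma$ by Lemma \ref{dec}(b) for the subspaces $\Gamma\cap E_i$. Among the summands, let $x_i$ count the lines lying in $E_j$ and $E_l$ only, $y_i$ the lines lying in $E_i$ only, $w$ the lines lying in no $E_i$, and $z$ the planes. The remaining lines lie in $E_0=E_1\cap E_2\cap E_3$, which has dimension $n-r\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$.

Each plane is spanned by a triple in $W$. The summands not contained in $E_i$ are mapped by $Q_i$ onto independent lines. So (\ref{chain}) gives
\begin{equation}\label{IP3}
\begin{gathered}
x_i\leqslant\alpha_i,\qquad x_i+z\leqslant\alpha_i+\beta_i,\qquad x_i+z+y_j\leqslant\alpha_i+\gamma_{ij},\\
x_i+z+y_j+y_l\leqslant\alpha_i+\delta_i,\qquad x_i+z+y_j+y_l+w\leqslant\alpha_i+\omega_i.
\end{gathered}
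\end{equation}

Conversely, take a nonnegative integer solution of (\ref{IP3}). Choose a basis of $E_0$, and choose generically $x_i$ vectors in $E_j\cap E_l$, $y_i$ vectors in $E_i$, $w$ vectors in $L$, and $z$ triples in $W$. Consider the vectors counted by $x_i,y_j,y_l,w$, together with the member $\eta_j$ of each triple. By (\ref{chain}), (\ref{IP3}) and Lemma \ref{rado}, their images under $Q_i$ are independent. The other chosen single vectors, and the members $\eta_i$, lie in $E_i$. Hence the span of all chosen vectors is admissible. Applying $Q_1,Q_2,Q_3$ to a linear relation shows that the single vectors, together with $\eta_1,\eta_2$ from each triple, are independent. So the largest dimension of an admissible subspace is $\dim E_0$ plus the maximum of $\sum x_i+\sum y_i+2z+w$ subject to (\ref{IP3}).

(II) If $x_i<\alpha_i$, add one to $x_i$ and make one further change. If $z>0$, subtract one from $z$ and add one to $y_i$. If $z=0$ and $y_j,y_l>0$, subtract one from $y_j$ and $y_l$ and add one to $w$. Otherwise subtract one from the first positive number among $y_j,y_l,w$, if there is one. Each left-hand side in (\ref{IP3}) either does not grow or equals the new $x_i\leqslant\alpha_i$, and the objective does not decrease. So we may assume $x_i=\alpha_i$ for all $i$.

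The remaining objective $N=y_1+y_2+y_3+2z+w$ satisfies
\begin{align*}
N&=(z+y_j)+(z+y_i+y_l+w)\leqslant\gamma_{ij}+\omega_j,\\
2N&=z+(z+y_j+y_l)+(z+y_i+y_l+w)+(z+y_i+y_j+w)\leqslant\beta+\delta_i+\omega_j+\omega_l.
\end{align*}
Conversely, for an integer $N$ obeying these bounds, put
$$z=\beta,\qquad y_j=(N-\omega_j-\beta)^+,\qquad w=(N-y_1-y_2-y_3-2\beta)^+.$$
Then $z+y_j=\max\{\beta,\ N-\omega_j\}\leqslant\gamma_{ij}$. If $y_j,y_l>0$, then $z+y_j+y_l=2N-\omega_j-\omega_l-\beta\leqslant\delta_i$. If $w>0$, then $z+y_j+y_l+w=N-y_i-\beta\leqslant\omega_i$. In the other cases these two bounds follow from $\gamma_{ij},\gamma_{il}\leqslant\delta_i\leqslant\omega_i$. Thus (\ref{IP3}) holds with remaining objective at least $N$, and Lemma \ref{ker} completes the proof. \qed

Theorems \ref{main} and \ref{three} give the minimal rank in polynomial time for integer data. Unless ${\rm P}={\rm NP}$, this fails with one more variable. The subspace configurations used below are of the one-parameter kind familiar from the four subspace problem \cite{GP}.

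\begin{theorem}\label{hard}
For integer matrices $A,B_i,C_i$ and an integer $\ell$, it is NP-hard to decide whether $\min_{\cal S}r(\phi)\leqslant\ell$ in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $k=3$, with the constraints $r(X_i)=t_i$, or with the constraints $r(X_i)\leqslant t_i$;
\item[\rm(b)] $k=4$, with free variables.
\end{enumerate}
\end{theorem}

\pf We reduce from three-dimensional matching \cite{Karp}. Given $\mu$ triples in $\{1,\ldots,\nu\}^3$, this problem asks for $\nu$ of them that are pairwise different in every coordinate. By repeating triples we may assume $\mu\geqslant2\nu$. Let $\Pi_i$ be the $\nu\times\mu$ matrix whose column for a triple is the unit vector indexed by its $i$th coordinate. A set $T$ of $\nu$ triples is a matching if and only if the three submatrices $\Pi_{i,T}$ with columns in $T$ are nonsingular. Let $\Lambda={\rm diag}(1,\ldots,\mu)$. Its invariant subspaces are the coordinate subspaces.

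In both cases $\phi$ will be the block column of matrices $R_i+X_iC_i$, which has the form (\ref{phi}). Here $L$ is identified with $\C^n$, with $P_i=-R_i$ and $Q_i=C_i$.

(a) Put $\sigma=\mu-\nu$, $t_i=\sigma$ and $n=3\mu$. Split the $\sigma\times\mu$ Vandermonde matrix with nodes $1,\ldots,\mu$ into its first $\nu$ rows $F_1$ and its other rows $F_2$. For $h=(h_1,h_2,h_3)\in(\C^\mu)^3$, define
$$R_ih=h_i,\quad K_1h=h_2+h_3,\quad K_2h=h_1+h_3,\quad K_3h=h_1+\Lambda h_2,\quad C_ih=\bm{K_ih+\Pi_i^{\top}F_1h_i\\F_2h_i}\in\C^{2\sigma}.$$
These matrices have polynomial size. We show that an admissible subspace of dimension at least $3\sigma$ exists if and only if there is a matching.

Let $\Gamma$ be such a subspace, and put $S_i=R_i\Gamma$. Since $\dim S_i\leqslant\sigma$, we have $\Gamma=S_1\times S_2\times S_3$ and $\dim S_i=\sigma$. By the first condition in (\ref{adm}), the maps $C_i$ and $h\mapsto(K_ih,h_i)$ have the same kernel on $\Gamma$. Hence the second map has rank at most $2\sigma$ on $\Gamma$. For $i=1,2,3$ its image is $(S_2+S_3)\times S_1$, $(S_1+S_3)\times S_2$ and $(S_1+\Lambda S_2)\times S_3$. It follows that all $S_i$ equal one $\Lambda$-invariant space $S$. So $S$ consists of the vectors vanishing on some set $T$ of $\nu$ coordinates.

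Now take any such $S$ and put $\Gamma=S^3$. The pair $(K_ih,h_i)$ ranges over $S\times S$. The first condition in (\ref{adm}) therefore says that no nonzero $u\in S$ has $F_2u=0$ and $\Pi_i^{\top}F_1u\in S$. The last membership means $\Pi_{i,T}^{\top}F_1u=0$. Since $u\mapsto(F_1u,F_2u)$ maps $S$ isomorphically onto $\C^\sigma$, the condition holds exactly when $\Pi_{i,T}$ is nonsingular. In that case $\dim P_i\Gamma=\sigma$ and $\dim Q_i\Gamma=2\sigma$, so the other two conditions hold both for $s_i=0$ and for $s_i=\sigma$. By Lemma \ref{ker}, $\min_{\cal S}r(\phi)\leqslant3\nu$ if and only if there is a matching.

(b) Put $n=2\mu$ and $\Pi_4=\Pi_3$. For $h=(h_1,h_2)$, define
$$R_1h=h_1,\quad R_2h=h_2,\quad R_3h=h_1+h_2,\quad R_4h=h_1+\Lambda h_2,\quad C_i=\Pi_iR_i.$$
A subspace $\Gamma$ is admissible exactly when each $\Pi_i$ is injective on $R_i\Gamma$, which forces $\dim R_i\Gamma\leqslant\nu$. If also $\dim\Gamma\geqslant2\nu$, the cases $i=1,2$ give $\Gamma=S_1\times S_2$ with $\dim S_1=\dim S_2=\nu$. The cases $i=3,4$ then give $S_1=S_2=\Lambda S_2$. So $S_1$ is the coordinate subspace on a set $T$ of $\nu$ triples, and injectivity says that $T$ is a matching. Conversely, a matching gives such a $\Gamma$. Thus $\min r(\phi)\leqslant2\mu-2\nu$ if and only if there is a matching. \qed

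Adding zero terms extends both statements to larger $k$.

\section{Concluding remarks}

Problem \ref{P} has a closed-form answer for two variables with arbitrary rank intervals and for three free variables. In each setting, one more variable makes the minimization NP-hard. The maximal rank and the absence of gaps are settled for all $k$. The proofs of Theorems \ref{max}, \ref{main} and \ref{three} use only that the field is infinite, so these results also hold for real matrices.

Two questions remain. We have not determined which terms in (\ref{N}) are redundant for the particular numbers (\ref{f}). Nor have we treated three variables of which only one or two have constrained rank, which lies between Theorems \ref{three} and \ref{hard}(a).

\end{document}
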